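# Approximating Probability Distributions with High-Dimensional Noise: Sharp Rates for ReLU Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generator term in the error bound of Gao, Ng and Zhou for Wasserstein GANs does not depend on the dimension $r$ of the input noise. They left open whether a larger $r$ can improve it. We answer this question, up to logarithmic factors, for Gaussian noise and ReLU generators of any fixed depth. Let $r\ge d+1$, and let the target on $\mathbb R^d$ have a $\beta$-Hölder density, bounded below, with respect to the standard Gaussian. With one hidden layer of width $W$, the worst-case Wasserstein-1 error has order
$$\big(W\min\{r,W^\tau\}\big)^{-(\beta+1)/d},$$
where $\tau=2\beta/(d-2\beta)$ if $\beta<d/4$ and $\tau=1$ otherwise. With two or more hidden layers it has order $W^{-2(\beta+1)/d}$ for every such $r$. Thus extra noise gives a polynomial gain exactly when the generator is shallow and $\beta>0$. The gain saturates at $r=W^\tau$, and it makes up for the missing depth exactly when $\beta\ge d/4$. The lower bounds allow unbounded weights.

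## 1. Introduction

A generative adversarial network (GAN) models a distribution on $\mathbb R^d$ as the law of $g(Z)$, where $g$ is a neural network and $Z$ is noise in $\mathbb R^r$. Gao, Ng and Zhou [6] bounded the error of Wasserstein GANs (WGANs) by two sampling terms, a discriminator term and a generator term. The generator term is $(W^2D)^{-1/d}$ for width $W$ and depth $D$. It comes from Yang, Li and Wang [13], whose construction uses one coordinate of $Z$ and discards the rest. In [6, Section 3.1], improving this term for $r>1$ is proposed as a research topic. It is also suggested there, without proof, that the error of a network of limited size stays bounded away from zero as $r\to\infty$.

Earlier work on the noise dimension mostly concerns too little noise. Bailey and Telgarsky [3] bounded the network size needed to fill a cube when $r<d$. Space-filling constructions for more general targets appear in [11, 12]. Huang et al. [7] proved a sharp lower bound for recurrent generators with unbounded weights, with a constant that depends on $r$.

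Abundant noise raises a different question. The first layer has $Wr$ weights, and for Gaussian noise the generated law depends on them through a $W\times W$ Gram matrix. A generator with one hidden layer, the model studied for example in [5], therefore has about $W$ free parameters when $r$ is bounded and about $W^2$ when $r\ge W$. Counting parameters cannot decide whether the additional ones are useful. We show that the answer depends on the smoothness of the target. Table 1 compares the results.

**Table 1.** Worst-case Wasserstein-1 errors. Here $D$ counts affine maps, so $D=2$ means one hidden layer. The classes $\mathcal P_\beta$ are defined in Section 2.2, and $\widetilde\Theta$ hides logarithmic factors.

| Result | Source | Targets | Generator | Error |
|---|---|---|---|---|
| Yang et al. [13] | absolutely continuous, $r=1$ | bounded third moment | $D\ge3$ | $O((W^2D)^{-1/d})$ |
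| Huang et al. [7] | any, $r$ fixed | all laws on a cube | fixed-width layer iterated $T$ times | $\Omega(T^{-1/d})$ |
| Theorem 3.1 | Gaussian, $r\ge d+1$ | $\mathcal P_\beta$ | $D=2$ | $\widetilde\Theta\big((W\min\{r,W^\tau\})^{-(\beta+1)/d}\big)$ |
| Theorem 3.1 | Gaussian, $r\ge d+1$ | $\mathcal P_\beta$ | fixed $D\ge3$ | $\widetilde\Theta(W^{-2(\beta+1)/d})$ |
| Corollary 3.5 | Gaussian or uniform, any $r$ | $\mathcal P_0$ | $D=2$ | $\Omega((W\log^3W)^{-1/d})$ |
| Corollary 3.5 | Gaussian or uniform, any $r$ | $\mathcal P_0$ | any $D\ge3$ | $\Omega((W^2D^2\log(WD))^{-1/d})$ |

### 1.1. Our contributions

(i) We prove lower bounds that are uniform in $r$, for Gaussian and for uniform noise (Theorem 3.2). The main step shows that a distribution on $N$ cells can be reproduced to total variation $\delta$ from $O(\delta^{-2}\log^2N)$ noise coordinates, with no increase in width or depth. This gives a quantitative proof of the error floor suggested in [6] (Corollary 3.5).

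(ii) We construct shallow generators that profit polynomially from extra noise (Theorem 3.6). They store the fine structure of the target in the variances of a Gaussian mixture, and these variances are set by inner products of first-layer weights.

(iii) The two bounds match for all $\beta\ge0$ and $r\ge d+1$ (Theorem 3.1). For example, take $d=6$, Lipschitz densities and one hidden layer. The rate is $W^{-1/3}$ for bounded $r$ and improves to $W^{-1/2}$ at $r=\sqrt W$. It improves no further, although parameter counting would allow $W^{-2/3}$.

Section 2 fixes the setting. Section 3 contains the lower bounds, the construction and their consequences, and Section 4 concludes. Three lemmas on Gaussian kernels are proved in Appendix A.

## 2. Background and preliminaries

### 2.1. Notation

Fix $d\ge1$, $\beta\ge0$ and $A\ge2$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $d,\beta,A$. They never depend on $r$. We write $a\lessapprox b$ if $a\le(\log W)^Cb$ for all $W\ge C$, and $a\approx b$ if this holds in both directions. Also $a\wedge b=\min\{a,b\}$.

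The standard Gaussian law on $\mathbb R^r$ is $\gamma_r$. The density of $\mathcal N(0,tI_d)$ is $\varphi_t$, and $P_tu=\varphi_t*u$, so that $\partial_tP_t=\frac12\Delta P_t$. For a signed measure or density $u$ on $\mathbb R^d$, put
$$\|u\|_*=\int(1+|x|)\,d|u|(x).$$
This norm satisfies $\|u*u'\|_*\le\|u\|_*\|u'\|_*$.

### 2.2. Generators, targets and sources

Let $\sigma$ be the ReLU. The class $\mathcal G(W,D,r)$ consists of all maps $T_D\circ\sigma\circ T_{D-1}\circ\cdots\circ\sigma\circ T_1$ from $\mathbb R^r$ to $\mathbb R^d$, with affine maps $T_i$ and hidden layers of width $W$. The weights are unrestricted. We write $g_\#\pi$ for the law of $g(Z)$ when $Z\sim\pi$, and
$$\mathbf{Wass}_1(\mu,\nu)=\sup\Big\{\int F\,d(\mu-\nu):\ \|F\|_{\rm Lip}\le1,\ F(0)=0\Big\}.$$

For $\beta>0$ let $b=\lceil\beta\rceil-1$. The norm $\|f\|_{C^\beta}$ is the largest of the sup norms on $\mathbb R^d$ of the derivatives of order at most $b$ and the $(\beta-b)$-Hölder seminorms of the derivatives of order $b$. For $\beta=0$ it is the sup norm. The target class and its worst-case error are
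$$\mathcal P_\beta=\big\{\text{probability laws with density } f\varphi_1:\ f\ge1/A,\ \|f\|_{C^\beta}\le A\big\},$$
$$\mathcal E_\beta(W,D,\pi)=\sup_{\nu\in\mathcal P_\beta}\ \inf_{g\in\mathcal G(W,D,r)}\mathbf{Wass}_1(g_\#\pi,\nu).$$
These targets satisfy the moment and tail conditions imposed on targets in [6].

All sources have a finite first moment. We call $\pi$ a *coin-flip source* if it is a $\mathbf{Wass}_1$-limit of affine images of uniform laws on discrete cubes $\{-1,1\}^R$. Gaussian laws are coin-flip sources by the central limit theorem. Uniform laws on $[0,1]^r$ are coin-flip sources by binary expansion.

### 2.3. Cited results

**(F1) Hypercontractivity** (Bonami; see [10, Chapter 9]). For $F:\{-1,1\}^R\to\mathbb R$ with Fourier coefficients $\hat F(S)$, and $0\le t\le1$,
$$\sum_St^{|S|}\hat F(S)^2\le\big(\mathbb E|F|^{1+t}\big)^{2/(1+t)}.$$

**(F2) Sign patterns** (Warren; see [2, Theorem 8.3] and [4]). Let $f_1,\dots,f_n$ be polynomials of degree at most $\ell$ in $P\le n$ real variables. The vector $(\mathbf 1[f_i>0])_{i\le n}$ takes at most $2(2e\ell n/P)^P$ values. By padding the list, it takes at most $2(2e\ell n)^P$ values for every $n\ge1$.

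**(F3) Discrete targets** [13, Lemma 3.2]. Let $W\ge7d+1$, and let $\mu$ be a law on $\mathbb R^d$ supported on at most $\frac{W-d-1}2\lfloor\frac{W-d-1}{6d}\rfloor+2$ points. Then $\inf_{g\in\mathcal G(W,3,1)}\mathbf{Wass}_1(g_\#\gamma_1,\mu)=0$.

## 3. Approximation analysis for ReLU generators

**Theorem 3.1 (Sharp rate in width and noise dimension).** *Fix $D\ge2$ and put*
$$\tau=\begin{cases}\dfrac{2\beta}{d-2\beta},&\beta<d/4,\\[4pt]1,&\beta\ge d/4,\end{cases}\qquad N_{\rm eff}=\begin{cases}W\,(r\wedge W^\tau),&D=2,\\W^2,&D\ge3.\end{cases}$$
*Then, uniformly over $r\ge d+1$,*
$$\mathcal E_\beta(W,D,\gamma_r)\approx N_{\rm eff}^{-(\beta+1)/d},$$
*with constants depending only on $d,\beta,A,D$.*

We prove the lower bound in Section 3.1 and the upper bound in Section 3.2, and combine them in Section 3.3.

### 3.1. Lower bounds for every noise dimension

**Theorem 3.2 (Size needed for a given accuracy).** *There is $c_0>0$ with the following property. Let $q,W,D\ge2$ be integers and let $\pi$ be a source on $\mathbb R^r$. Suppose that every $\nu\in\mathcal P_\beta$ admits $g\in\mathcal G(W,D,r)$ with $\mathbf{Wass}_1(g_\#\pi,\nu)<c_0q^{-(\beta+1)}$. Then*
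$$q^d\lesssim D\big(Wk+(D-2)W^2\big)\log(qWD),\tag{3.1}$$
*where one may take*

- *(a) $k=r$ for any source;*
- *(b) $k=W$ for a Gaussian source;*
- *(c) $k=q^{2\beta}\log^2q$ for a coin-flip source.*

*In case (c), the source and its dimension may also depend on $\nu$.*

Cases (a) and (b) come from counting parameters. Case (c) is the new bound. Its proof restricts the generator to a random subcube of the noise space. The restriction is linear, so it can be absorbed into the first layer.

Amireddy et al. [1] used these random subcubes, together with hypercontractivity, to estimate the density of a set. Klartag and Regev [8] used a related argument on the sphere. We need an error that is nearly proportional to the mass of the set, so that it can be summed over many small cells.

**Lemma 3.3 (Random subcubes preserve small means).** *Let $\xi\in\{-1,1\}^R$ and $h:\{1,\dots,R\}\to\{1,\dots,k\}$ be independent and uniform. Define a linear map $T:\mathbb R^k\to\mathbb R^R$ by $(Ty)_i=\xi_iy_{h(i)}$. If $F:\{-1,1\}^R\to[0,1]$ has mean $p>0$ and $y$ is uniform on $\{-1,1\}^k$, then*
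$$\mathbb E_T\big|\mathbb E_yF(Ty)-p\big|\le C\,\frac{p\log(e/p)}{\sqrt k}$$
*with an absolute constant $C$.*

*Proof.* Put $\lambda=\log(e/p)\ge1$. For each $y$ the point $Ty$ is uniform, so $\mathbb E_yF(Ty)$ has expectation $p$. The left side is therefore at most $2p$, which suffices if $k<\lambda^2$. Assume $k\ge\lambda^2$.

Fix $y,y'$ and let $\rho=\langle y,y'\rangle/k$. The pairs $((Ty)_i,(Ty')_i)$ are independent, and each consists of two uniform signs with correlation $\rho$. Hence
$$\mathbb E_TF(Ty)F(Ty')=\sum_S\rho^{|S|}\hat F(S)^2.$$
For independent uniform $y,y'$, the variable $\rho$ is an average of $k$ independent signs, so its odd moments vanish. Consequently
$$\operatorname{Var}_T\big(\mathbb E_yF(Ty)\big)=\mathbb E\,V(|\rho|),\qquad V(t)=\sum_{|S|\ge2,\ |S|\text{ even}}t^{|S|}\hat F(S)^2.$$

By (F1), $V(t)\le p^{2/(1+t)}\le p^2e^{2\lambda t}$ on $[0,1]$. Since $V(t)/t^2$ is nondecreasing, we also have $V(t)\le\lambda^2t^2V(1/\lambda)\le e^2p^2\lambda^2t^2$ for $t\le1/\lambda$. Together these give
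$$V(t)\le e^2p^2\lambda^2t^2e^{2\lambda t}\qquad(0\le t\le1).$$
Finally,
$$\mathbb E\rho^2e^{2\lambda|\rho|}\le(\mathbb E\rho^4)^{1/2}(\mathbb Ee^{4\lambda|\rho|})^{1/2}\le\frac{\sqrt3}k\big(2e^{8\lambda^2/k}\big)^{1/2}\le\frac Ck.$$
The variance is thus at most $Cp^2\lambda^2/k$. ∎

The next lemma is the standard layer-by-layer count of [4].

**Lemma 3.4 (Counting output patterns).** *Fix $z_1,\dots,z_M\in\mathbb R^k$ and an integer $Q\ge1$. Let $P$ be the number of parameters of $\mathcal G(W,D,k)$. As $g=(g^1,\dots,g^d)$ ranges over this class, the array*
$$\big(\mathbf 1[g^l(z_i)>j/Q]\big)_{i\le M,\ l\le d,\ 0\le j\le Q}$$
*takes at most $\exp(CPD\log(2MQWD))$ values.*

*Proof.* Fix the activation pattern of the first $j-1$ hidden layers at all $M$ points. The outputs of the $j$th affine map at these points are then fixed polynomials of degree at most $j$ in the parameters. Apply (F2) to the $MW$ pre-activations of each hidden layer in turn, and then to the $Md(Q+1)$ output comparisons. Multiplying the $D$ bounds gives the claim. ∎

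*Proof of Theorem 3.2.* **Step 1: a packing.** Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ and $\int\psi=0$. Let $N=q^d$, and let $\psi_a(x)=\psi(qx-a)$ for $a\in\{0,\dots,q-1\}^d$. For $s\in\{-1,1\}^N$, let $\nu_s$ have density
$$\varphi_1+c_1q^{-\beta}\sum_as_a\psi_a.$$
The bumps have disjoint supports, and $1/\varphi_1$ is smooth on the unit cube. Hence $\nu_s\in\mathcal P_\beta$ if the constant $c_1$ is small.

Put $\Psi(x)=(\psi_a(x))_a\in\mathbb R^N$ and $\Psi(\mu)=\int\Psi\,d\mu$. Then $\|\Psi(x)\|_1\le1$ and $\|\Psi(x)-\Psi(x')\|_1\le C_1q|x-x'|$. In particular,
$$\|\Psi(\mu)-\Psi(\mu')\|_1\le C_1q\,\mathbf{Wass}_1(\mu,\mu').$$

By Hoeffding's inequality and greedy selection, there is $S\subset\{-1,1\}^N$ with $|S|\ge e^{N/8}$ and pairwise Hamming distances above $N/4$. Define $\delta$ by $10\delta=\frac12c_1\|\psi\|_{L^2}^2q^{-\beta}$. Then
$$\|\Psi(\nu_s)-\Psi(\nu_{s'})\|_1>10\delta\qquad\text{for distinct }s,s'\in S.\tag{3.2}$$
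Choose $c_0$ so that $C_1c_0q^{-\beta}=\delta$. The hypothesis provides generators $g_s$ with
$$\|\Psi((g_s)_\#\pi)-\Psi(\nu_s)\|_1<\delta.\tag{3.3}$$

**Step 2: reducing the noise dimension.** We find an integer $k'\lesssim k$, a law $\pi'$ on $\mathbb R^{k'}$ that does not depend on $s$, and $g_s'\in\mathcal G(W,D,k')$ such that
$$\|\Psi((g_s')_\#\pi')-\Psi(\nu_s)\|_1<2\delta.\tag{3.4}$$

In case (a), keep $\pi$ and $g_s$. In case (b), the first-layer pre-activations form a Gaussian vector in $\mathbb R^W$. Their law is an affine image of $\gamma_W$, so we take $\pi'=\gamma_W$.

In case (c), $g_s$ is Lipschitz and (3.3) is strict. We may therefore replace the source by an affine image of a discrete cube, depending on $s$, and absorb the affine map into the first layer. Apply Lemma 3.3 to the positive and negative parts of the functions $\psi_a\circ g_s$. The $2N$ means have sum at most one, and $p\log(e/p)$ is increasing and concave on $[0,1]$. So replacing $g_s$ by $g_s\circ T$ changes the vector $\Psi$ by at most
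$$C\log(2eN)/\sqrt{k'}$$
in expected $\ell_1$ norm. This is at most $\delta$ for some integer $k'\lesssim q^{2\beta}\log^2q$ that does not depend on $s$. Choose a realization $T_s$ for which the change is at most $\delta$. Then (3.4) holds for $g_s'=g_s\circ T_s$ and the uniform law $\pi'$ on $\{-1,1\}^{k'}$.

**Step 3: counting.** We separate the generators by one common list of comparisons, as is done for a fixed source in [7]. Draw $z_1,\dots,z_M$ independently from $\pi'$, where $M=\lceil4N/\delta^2\rceil$. Put $\widehat\Psi_s=M^{-1}\sum_i\Psi(g_s'(z_i))$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\widehat\Psi_s-\Psi((g_s')_\#\pi')\|_1\le\sqrt{N/M}\le\delta/2.$$
By Markov's inequality and averaging over $s$, some sample satisfies $\|\widehat\Psi_s-\Psi(\nu_s)\|_1\le3\delta$ for at least half of the $s\in S$. Fix this sample, and let $Q=\lceil C_1q\sqrt d/\delta\rceil$.

Suppose that two such indices $s,s'$ give the same array in Lemma 3.4. After each coordinate is clipped to $[0,1]$, their outputs at each $z_i$ differ by at most $\sqrt d/Q$. Clipping does not change $\Psi$, which vanishes outside the open cube. Thus $\|\widehat\Psi_s-\widehat\Psi_{s'}\|_1\le\delta$. It follows that $\|\Psi(\nu_s)-\Psi(\nu_{s'})\|_1\le7\delta$, and (3.2) forces $s=s'$.

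There are therefore at least $\frac12e^{N/8}$ different arrays. Since $P\lesssim Wk'+(D-2)W^2$ and $\log(MQ)\lesssim\log q$, Lemma 3.4 gives (3.1). ∎

**Corollary 3.5 (An error floor for all noise dimensions).** *For all $W,D\ge2$ there is $\nu\in\mathcal P_0$ such that, for every $r$, every coin-flip source $\pi$ on $\mathbb R^r$ and every $g\in\mathcal G(W,D,r)$,*
$$\mathbf{Wass}_1(g_\#\pi,\nu)\gtrsim\begin{cases}(W\log^3W)^{-1/d},&D=2,\\(W^2D^2\log(WD))^{-1/d},&D\ge3.\end{cases}$$

*Proof.* Write the right side as $B^{-1/d}$ and take $q=\lceil(C'B)^{1/d}\rceil$. With $k=\log^2q$, the right side of (3.1) is $\lesssim B\log^3C'$, because $\log^2(WD)\lesssim WD$. So (3.1) fails for a large constant $C'$. Apply case (c) with $\beta=0$. ∎

### 3.2. Upper bounds from shared noise

**Theorem 3.6 (Generators that use the extra noise).** *For $r\ge d+1$,*
$$\mathcal E_\beta(W,2,\gamma_r)\lessapprox\big(W(r\wedge W^\tau)\big)^{-(\beta+1)/d},$$
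*and $\mathcal E_\beta(W,D,\gamma_r)\lessapprox W^{-2(\beta+1)/d}$ for all $D\ge3$.*

*Sketch of proof.* The generator adds a sample from one Gaussian mixture to a sample from another. One mixture selects among about $W$ blocks, and the other selects among about $r$ positions within a block. The two samples share their Gaussian noise. The variance at each of the $Wr$ resulting locations then contains an inner product, which can be set independently of the others up to relative size $r^{-1/2}$.

By the heat equation, changing a variance adds a multiple of $\Delta\varphi_t$ to the density. At scale $h=(Wr)^{-1/d}$, a $\beta$-Hölder target needs changes of size $h^\beta$. The requirement $h^\beta\le r^{-1/2}$, together with $r\le W$, gives $r\le W^\tau$.

The full proof uses four lemmas.

**Lemma 3.7 (Mixtures realized by one hidden layer).** *Let $(\lambda_i,x_i,\alpha_i)_{i\in I}$ and $(\lambda_j',x_j',\alpha_j')_{j\in I'}$ be finite families. Each consists of probability weights, centers in $\mathbb R^d$ and vectors in $\mathbb R^k$. Put*
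$$\mu=\sum_{i,j}\lambda_i\lambda_j'\,\mathcal N\big(x_i+x_j',\ |\alpha_i+\alpha_j'|^2I_d\big).$$
*If $W\ge2d(|I|+|I'|)$ and $r\ge dk+2$, then $\inf_{g\in\mathcal G(W,2,r)}\mathbf{Wass}_1(g_\#\gamma_r,\mu)=0$. If $|I|=1$, then $r\ge dk+1$ suffices.*

*Proof.* Arrange the noise coordinates as two scalars $\xi,\xi'$ and a $d\times k$ matrix $Z$. Partition $\mathbb R$ into intervals of Gaussian masses $\lambda_i$, and let $i(\xi)$ index the interval containing $\xi$. Define $j(\xi')$ in the same way. Then
$$X=x_{i(\xi)}+Z\alpha_{i(\xi)}+x'_{j(\xi')}+Z\alpha'_{j(\xi')}$$
has law $\mu$. If $|I|=1$, then $\xi$ is not needed.

By telescoping, each coordinate of $X$ is a sum of at most $|I|+|I'|$ terms of the form $u$, $u\mathbf 1[\xi>b]$ or $u\mathbf 1[\xi'>b]$, with $u$ affine in $Z$. Each term takes two neurons. Indeed, $u=\sigma(u)-\sigma(-u)$, and
$$\sigma(M(\xi-b)+u)-\sigma(M(\xi-b))\longrightarrow u\mathbf 1[\xi>b]$$
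almost surely as $M\to\infty$. The left side is bounded in absolute value by $|u|$, so the convergence also holds in $L^1$. ∎

The next three lemmas are proved in Appendix A. For a kernel $K$, write $K_t(y)=t^{-d/2}K(y/\sqrt t)$.

**Lemma 3.8 (Smoothing the target).** *Let $\beta>0$, let $p$ be the density of a law in $\mathcal P_\beta$, and suppose that $|K(y)|\le C_0e^{-|y|^2/C_0}$. For $0<t\le1$ and $\beta'=\beta\wedge1$,*
$$\Big|K_t*p(x)-p(x)\int K\Big|\le C\,t^{\beta'/2}(1+|x|)^{\beta+1}\varphi_1(x)e^{Ct|x|^2}.$$
*If the moments of $K$ of orders $1,\dots,\lceil\beta\rceil-1$ vanish, the same holds with $\beta'=\beta$. Here $C$ may depend on $C_0$.*

**Lemma 3.9 (Lattice sums).** *Let $\Lambda\ge1$ and $\Lambda^2h^2\le s,t\le1$. Every signed measure $u$ with $\|u\|_*<\infty$ satisfies*
$$\Big\|\sum_{y\in h\mathbb Z^d}h^d(P_su)(y)\,\varphi_t(\cdot-y)-P_{s+t}u\Big\|_*\lesssim e^{-\Lambda^2}\|u\|_*.$$

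**Lemma 3.10 (Cancelling the nonlinear effect of variances).** *Fix an integer $m\ge1$ and $0<\omega_-<\omega_+$. There are $c,C>0$ with the following property. Let $0<t\le1$, $0<\kappa\le1/(m+1)$, $\omega\in[\omega_-,\omega_+]^m$ and $|\eta|\le c\kappa$. Then there are $\theta_1,\dots,\theta_m$ with $|\theta_a|\le C|\eta|$ and*
$$\Big\|\sum_{a=1}^m\omega_a\big(\varphi_{t(2+a\kappa+\theta_a)}-\varphi_{t(2+a\kappa)}\big)-\eta\,t\Delta\varphi_{2t}\Big\|_*\le C\kappa^{m+1}.$$

*Proof of Theorem 3.6.* Let $W$ be large and put $\Lambda=\log W$. Let $\nu\in\mathcal P_\beta$ have density $p$. Further layers can copy the output with $2d$ neurons, so it suffices to treat $D=2$ and $D=3$.

Suppose first that $\beta=0$. Divide $[-\Lambda,\Lambda]^d$ into $N$ equal cubes and move all mass to the nearest center. This costs $\lesssim\Lambda N^{-1/d}+e^{-c\Lambda^2}$. Lemma 3.7 with zero vectors allows $N\asymp W$ for $D=2$, and (F3) allows $N\asymp W^2$ for $D=3$.

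From now on let $\beta>0$. Fix an integer $n$ with $2(n-1)>\beta$, and put
$$h_\ell=2^{-\ell}\Lambda^3W^{-1/d},\qquad t_\ell=\Lambda^2h_\ell^2,\qquad\kappa=h_0^{\beta/2},\qquad m=\lceil4(\beta+1)/\beta\rceil.$$
Let $J$ be the largest positive integer with
$$2^{Jd}\le(r\wedge W^\tau)\Lambda^{-C_2},\tag{3.5}$$
and let $J=0$ if there is none. The constant $C_2>2d$ is chosen in Step 5. In either case,
$$J\lesssim\Lambda,\qquad W^{-2/d}\le h_J\lessapprox\big(W(r\wedge W^\tau)\big)^{-1/d}.\tag{3.6}$$
Write $u\simeq u'$ if $\|u-u'\|_*\lesssim e^{-c\Lambda^2}$.

**Step 1: splitting the target into scales.** Define
$$L_t=\sum_{j<n}\frac{(-t\Delta/2)^j}{j!}P_t,\qquad\text{so that}\qquad\partial_tL_t=\frac\Delta2\,\frac{(-t\Delta/2)^{n-1}}{(n-1)!}P_t.$$
The semigroup property and integration in $t$ give
$$L_{4t_0}p=P_{t_0+t_\ell}v_\ell\quad(\ell\ge0),\qquad(L_{4t_\ell}-L_{4t_{\ell-1}})p=t_\ell\Delta P_{2t_\ell}w_\ell\quad(\ell\ge1).$$
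Here $v_\ell=K^{(\ell)}_{t_0}*p$ and $w_\ell=K_{t_\ell}*p$, with
$$K^{(\ell)}=\sum_{j<n}\frac{(-2\Delta)^j}{j!}\varphi_{3-4^{-\ell}},\qquad K=-\frac1{2(n-1)!}\int_4^{16}\Big(-\frac{s\Delta}2\Big)^{n-1}\varphi_{s-2}\,ds.$$

These kernels have Gaussian decay, uniformly in $\ell$. Each $K^{(\ell)}$ has integral one, and all moments of $K$ of order less than $2(n-1)$ vanish. Lemma 3.8 therefore gives $|v_\ell|\lesssim\varphi_2$ and $|w_\ell|\lesssim t_\ell^{\beta/2}\varphi_2$ on $\mathbb R^d$. It also gives
$$v_\ell\gtrsim\varphi_1,\qquad|w_\ell|\lessapprox h_\ell^\beta\varphi_1\qquad\text{on }[-2\Lambda,2\Lambda]^d.\tag{3.7}$$

If $F$ is 1-Lipschitz, then $\|t\Delta P_{2t}F\|_\infty\lesssim\sqrt t$. Also $L_tp\to p$ in $\|\cdot\|_*$ as $t\to0$, by Lemma 3.8. Summing over the scales beyond $J$ yields
$$\Big|\int F\,(p-L_{4t_J}p)\Big|\lesssim\sum_{\ell>J}\sqrt{t_\ell}\,\|w_\ell\|_{L^1}\lesssim t_J^{(\beta+1)/2}\lessapprox h_J^{\beta+1}.\tag{3.8}$$
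It remains to approximate $L_{4t_J}p$.

**Step 2: discretization.** Put $Y=h_0\mathbb Z^d\cap[-\Lambda,\Lambda]^d$. For $1\le\ell\le J$ and $1\le a\le m$, put
$$U_\ell=h_\ell\mathbb Z^d\cap[-\Lambda\sqrt{t_0},\Lambda\sqrt{t_0}]^d,\qquad V_\ell=h_\ell\mathbb Z^d\cap[0,h_0)^d,\qquad t_{\ell,a}=(1+a\kappa)t_\ell.$$
Then $V_\ell\subset U_\ell$, $t_{\ell,a}\le t_0/2$, and
$$|Y|\lesssim\Lambda^{-2d}W,\qquad|U_\ell|\lesssim\Lambda^{2d}2^{\ell d},\qquad|V_\ell|=2^{\ell d}.$$
The points $y+z$ with $y\in Y$ and $z\in V_\ell$ are distinct. They include every point of $h_\ell\mathbb Z^d$ of norm at most $\Lambda/2$. We claim that
$$\sum_{y\in Y}h_0^dv_\ell(y)\,\varphi_{t_0+t_\ell}(\cdot-y)\simeq L_{4t_0}p,\tag{3.9}$$
$$\sum_{z\in U_\ell}h_\ell^d\varphi_{t_0-t_{\ell,a}}(z)\,\varphi_{t_{\ell,a}}(\cdot-z)\simeq\varphi_{t_0},\tag{3.10}$$
$$\sum_{y\in Y}\sum_{z\in V_\ell}h_\ell^dw_\ell(y+z)\,t_\ell\Delta\varphi_{2t_\ell}(\cdot-y-z)\simeq(L_{4t_\ell}-L_{4t_{\ell-1}})p,\tag{3.11}$$
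and that (3.9) also holds for $\ell=0$.

The formulas for the kernels show that $v_\ell=P_{t_0}u$ and $w_\ell=P_{t_\ell}u'$ with $\|u\|_*,\|u'\|_*\lesssim1$. Apply Lemma 3.9 to $u$, to the point mass at the origin, and to $u'$, respectively. In the third case take $s=t=t_\ell$ and then apply $t_\ell\Delta P_{t_\ell}$, which is uniformly bounded in $\|\cdot\|_*$. This proves the three statements for sums over the full lattices.

The omitted terms are Gaussian tails. In (3.9) and (3.11) they have centers of norm at least $\Lambda/2$, and $|v_\ell|,|w_\ell|\lesssim\varphi_2$. In (3.10) they have centers of norm at least $\Lambda\sqrt{t_0}$. In each case their total norm is $\lesssim e^{-c\Lambda^2}$.

**Step 3: the cases $J=0$ and $D=3$.** By (3.7), the left side of (3.9) with $\ell=0$ has positive weights. After normalization it is a mixture of $o(W)$ Gaussians with a common variance. Approximations of this kind are well known in density estimation [9]. Lemma 3.7 with $|I|=k=1$ realizes the mixture from $d+1$ noise coordinates. Together with (3.6) and (3.8), this proves the bound for $D=2$ when $J=0$.

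For $D=3$, use the same mixture with $W^2$ in place of $W$. It has $o(W^2)$ centers, and its error is $\lessapprox W^{-2(\beta+1)/d}$. Generate the centers from one coordinate by (F3), using width $W-2d$. The other $2d$ neurons in each layer carry the $d$ coordinates of the added Gaussian noise.

In the remaining steps, $D=2$ and $J\ge1$.

**Step 4: choosing the variances.** We define the two families of Lemma 3.7. The first has indices $i=(\ell,a,z)$ with $z\in U_\ell$. The second has indices $j=(\ell,y)$ with $y\in Y$. In both, $1\le\ell\le J$. Their centers and weights are
$$x_i=z,\quad\lambda_i=\frac{h_\ell^d\varphi_{t_0-t_{\ell,a}}(z)}{mJ},\qquad\qquad x_j'=y,\quad\lambda_j'=\frac{h_0^dv_\ell(y)}J.$$
The weights are positive. By (3.9) and (3.10), each family has total weight $1+O(e^{-c\Lambda^2})$. We normalize them at the end.

Call a pair $(i,j)$ *active* if its two levels agree and $z\in V_\ell$. For an active pair,
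$$\lambda_i\lambda_j'=\omega_a\,\frac{h_\ell^dv_\ell(y)}{mJ^2\Lambda^d},\qquad\omega_a=t_0^{d/2}\varphi_{t_0-t_{\ell,a}}(z)\asymp1.\tag{3.12}$$
For each $\ell$, $y\in Y$ and $z\in V_\ell$, put
$$\eta=mJ^2\Lambda^d\,w_\ell(y+z)/v_\ell(y).$$
Since $\Lambda h_0\le1$, we have $\varphi_1(y+z)\asymp\varphi_1(y)$. So (3.7) gives $|\eta|\lessapprox h_\ell^\beta$, and hence $\eta=o(\kappa)$. Lemma 3.10 with $t=t_\ell$ now provides numbers $\theta_a=\theta_a(\ell,y,z)$. They satisfy
$$\sum_{a=1}^m\sum_{z\in V_\ell}\theta_a(\ell,y,z)^2\le\Lambda^{C_3}\,2^{\ell(d-2\beta)}W^{-2\beta/d},\tag{3.13}$$
where $C_3$ does not depend on $C_2$.

**Step 5: writing the variances as inner products.** We first make the right side of (3.13) at most one. If $\beta\ge d/2$, this holds for all large $W$. If $\beta<d/2$, then $\tau(d-2\beta)\le2\beta$. By (3.5), the right side is then at most $\Lambda^{C_3-C_2(d-2\beta)/d}$, so it suffices to take $C_2$ large.

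Let $k=2+m\sum_{\ell=1}^J2^{\ell d}$. Label an orthonormal basis of $\mathbb R^k$ by $e'$, $e''$ and $e_{\ell,a,z}$ with $z\in V_\ell$. Set
$$\alpha_{(\ell,a,z)}=\begin{cases}\sqrt{t_{\ell,a}}\;e_{\ell,a,z},&z\in V_\ell,\\\sqrt{t_{\ell,a}}\;e',&z\notin V_\ell,\end{cases}\qquad\alpha'_{(\ell,y)}=\sum_{a=1}^m\sum_{z\in V_\ell}\frac{t_\ell\,\theta_a(\ell,y,z)}{2\sqrt{t_{\ell,a}}}\,e_{\ell,a,z}+\zeta_{\ell,y}\,e''.$$
By (3.13), the double sum has squared norm at most $t_\ell/4$. We can therefore choose $\zeta_{\ell,y}$ so that $|\alpha'_{(\ell,y)}|^2=t_\ell$. For an active pair,
$$|\alpha_i+\alpha_j'|^2=t_\ell(2+a\kappa+\theta_a).$$
For every other pair, $\alpha_i$ and $\alpha_j'$ are orthogonal.

**Step 6: error and size.** Let
$$\tilde\mu=\sum_{i,j}\lambda_i\lambda_j'\,\varphi_{|\alpha_i+\alpha_j'|^2}(\cdot-x_i-x_j').$$
Let $\tilde\mu_0$ be the same sum with variances $|\alpha_i|^2+|\alpha_j'|^2$. It factors as a convolution. Applying (3.10) and then (3.9) gives
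$$\tilde\mu_0=\Big(\sum_i\lambda_i\varphi_{|\alpha_i|^2}(\cdot-x_i)\Big)*\Big(\sum_j\lambda_j'\varphi_{|\alpha_j'|^2}(\cdot-x_j')\Big)\simeq L_{4t_0}p.$$

Only active pairs contribute to $\tilde\mu-\tilde\mu_0$. By (3.12), Lemma 3.10 and the choice of $\eta$, their contribution is the sum over $\ell$ of the left sides of (3.11), plus a remainder. The active pairs have total weight $\lesssim1$ and centers of norm $\lesssim\Lambda$. The remainder therefore has norm
$$\lesssim\Lambda\kappa^{m+1}\le\Lambda h_0^{2(\beta+1)}\lessapprox W^{-2(\beta+1)/d}\le h_J^{\beta+1}.$$
The right sides of (3.11) telescope, so $\|\tilde\mu-L_{4t_J}p\|_*\lessapprox h_J^{\beta+1}$. Normalizing both families of weights gives a probability law $\mu\simeq\tilde\mu$. By (3.8),
$$\mathbf{Wass}_1(\mu,\nu)\lessapprox h_J^{\beta+1}.$$

Finally, (3.5) and $C_2>2d$ give
$$|I|\lesssim\Lambda^{2d}2^{Jd}=o(W),\qquad|I'|\lesssim\Lambda^{1-2d}W=o(W),\qquad dk+2\lesssim2^{Jd}\le r\Lambda^{-C_2}.$$
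Lemma 3.7 thus applies for large $W$, and (3.6) completes the proof. ∎

### 3.3. The sharp rate and its consequences

*Proof of Theorem 3.1.* The upper bound is Theorem 3.6. For the lower bound, take $q=\lceil(N_{\rm eff}\log^7W)^{1/d}\rceil$, so that $\log q\lesssim\log W$. Suppose that $\mathcal E_\beta(W,D,\gamma_r)<c_0q^{-(\beta+1)}$.

If $D\ge3$, or $\tau=1$, or $r\le W^\tau$, then cases (a) and (b) of Theorem 3.2 give $q^d\lesssim N_{\rm eff}\log W$.

Otherwise $D=2$, $\beta<d/4$ and $N_{\rm eff}=W^{1+\tau}$. Case (c) gives $q^{d-2\beta}\lesssim W\log^3W$. Since $d/(d-2\beta)=1+\tau\le2$, it follows that $q^d\lesssim N_{\rm eff}\log^6W$.

Both conclusions contradict the choice of $q$ for large $W$. ∎

**Corollary 3.11 (Unlimited noise).** *Let $\pi_r$ be $\gamma_r$ or the uniform law on $[0,1]^r$. For $0\le\beta\le d/4$,*
$$\sup_{\nu\in\mathcal P_\beta}\ \inf_{r\ge1}\ \inf_{g\in\mathcal G(W,2,r)}\mathbf{Wass}_1(g_\#\pi_r,\nu)\approx W^{-(\beta+1)/(d-2\beta)}.$$

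*Proof.* The lower bound follows from Theorem 3.2(c), as above. The Gaussian upper bound is Theorem 3.6. By the central limit theorem, every Gaussian law is a $\mathbf{Wass}_1$-limit of affine images of uniform laws on cubes. Generators are Lipschitz, so absorbing these maps into the first layer gives the upper bound for uniform noise. ∎

**Remark 3.12 (Consequences for WGANs).** The lower bounds hold for every generator in the class. No choice of discriminator, sample size or training method can overcome them. Conversely, the generator of Theorem 3.6 belongs to the constrained class of [6] once its Lipschitz and bias bounds are large enough. The oracle inequality for 1-Lipschitz discriminators in [6, Section 3.1] then shows that the WGAN reaches the rate of Theorem 3.1 as both sample sizes tend to infinity.

**Remark 3.13 (Depth conventions).** The bound $(W^2D)^{-1/d}$ is proved in [13] for at least two hidden layers. It is restated in [6] for $D\ge2$, where $D$ counts affine maps. Corollary 3.5 shows that it must be read with $D\ge3$. For $D=2$ it fails for Gaussian and uniform noise of every dimension.

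**Remark 3.14 (A condition on the source is necessary).** Absolute continuity alone does not give an error floor. Let $\mu_1,\mu_2,\dots$ be compactly supported, absolutely continuous laws on $\mathbb R^d$ that are dense in $\mathbf{Wass}_1$. Take the source $\mu_1\otimes\cdots\otimes\mu_j$ on $\mathbb R^{jd}$. A generator of width $2d$ can select any one factor. Its error therefore tends to zero as $j\to\infty$, for every target with a finite first moment.

## 4. Conclusion

We determined, up to logarithmic factors, how the approximation error of a ReLU generator of fixed depth depends on the dimension $r\ge d+1$ of its Gaussian noise. With one hidden layer, the useful number of parameters is $W(r\wedge W^\tau)$. The same threshold appears in both proofs. Random subcubes of dimension about $\delta^{-2}$ preserve density fluctuations of size $\delta$, and a weight vector can store about $\delta^{-2}$ such fluctuations.

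We have not determined the exact logarithmic factors, or the rate under a prescribed Lipschitz bound. For uniform noise and $\beta>d/4$, it also remains open whether taking $r$ much larger than $W$ can beat the Gaussian rate.

## Appendix A. Proofs of the lemmas on Gaussian kernels

*Proof of Lemma 3.8.* Write $p=f\varphi_1$ and $b=\lceil\beta'\rceil-1$. All derivatives of $f$ of order at most $b$ are bounded and $(\beta'-b)$-Hölder, with constants $\lesssim1$. On the ball of radius $|y|$ about $x$, the derivatives of $\varphi_1$ of order at most $b+1$ are bounded by a constant times
$$G=(1+|x|+|y|)^{b+1}\varphi_1(x)e^{|x||y|}.$$
By the Leibniz rule, the derivatives of $p$ of order $b$ have $(\beta'-b)$-Hölder seminorm $\lesssim G$ on this ball. Hence $p(x-y)$ differs from its Taylor polynomial of degree $b$ at $x$ by $\lesssim|y|^{\beta'}G$.

Integrate against $K_t$. The Taylor polynomial contributes $p(x)\int K$. In the remainder, substitute $y=\sqrt t\,u$ and use
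$$\sqrt t\,|x||u|\le\frac{|u|^2}{2C_0}+\frac{C_0t|x|^2}2.$$
The integral in $u$ is then bounded by a constant, and $b+1\le\beta+1$. ∎

*Proof of Lemma 3.9.* Completing the square gives
$$\varphi_t(x-y)\varphi_s(y-z)=\varphi_{s+t}(x-z)\,\varphi_{t_*}(y-y_0),$$
where $t_*=st/(s+t)\ge\Lambda^2h^2/2$ and $y_0$ does not depend on $y$. By Poisson summation,
$$\Big|\sum_{y\in h\mathbb Z^d}h^d\varphi_{t_*}(y-y_0)-1\Big|\le\sum_{\xi\in\mathbb Z^d\setminus\{0\}}e^{-2\pi^2t_*|\xi|^2/h^2}\lesssim e^{-\Lambda^2}.$$
Integrating in $z$ against $u$, we see that the error is pointwise $\lesssim e^{-\Lambda^2}P_{s+t}|u|$. The claim follows because $\|\varphi_{s+t}\|_*\lesssim1$. ∎

*Proof of Lemma 3.10.* Consider the polynomial map $\Phi_\omega:\mathbb R^m\to\mathbb R^m$ given by
$$\Phi_\omega(x)=\Big(\sum_{a=1}^m\omega_a\big((a+x_a)^j-a^j\big)\Big)_{j=1}^m.$$
Its Jacobian at zero is $(j\,a^{j-1}\omega_a)_{j,a}$. This is a Vandermonde matrix with rescaled rows and columns, so it is invertible. The inverse function theorem applies uniformly for $\omega$ in the given compact set. For $|\eta|\le c\kappa$ it gives $x$ with
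$$\Phi_\omega(x)=(2\eta/\kappa,0,\dots,0),\qquad|x_a|\le C|\eta|/\kappa\le1.$$
Put $\theta_a=\kappa x_a$. Every polynomial $\Pi$ of degree at most $m$ then satisfies
$$\sum_a\omega_a\big(\Pi(a\kappa+\theta_a)-\Pi(a\kappa)\big)=2\eta\,\Pi'(0).$$

Apply this to the Taylor polynomial of degree $m$ of $u\mapsto\varphi_{t(2+u)}$ at $u=0$. The $j$th derivative of this map is $(t\Delta/2)^j\varphi_{t(2+u)}$, whose norm $\|\cdot\|_*$ is bounded for $|u|\le1$ and $t\le1$. The main term is therefore $\eta\,t\Delta\varphi_{2t}$. All evaluation points satisfy $|u|\le(m+1)\kappa$, so the Taylor remainders have norm at most $C\kappa^{m+1}$. ∎

## References

[1] P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan, and M. Sudan, *Local correction of linear functions over the Boolean cube*, arXiv:2403.20305, 2024.

[2] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

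[3] B. Bailey and M. Telgarsky, *Size-noise tradeoffs in generative networks*, in Advances in Neural Information Processing Systems, vol. 31, 2018.

[4] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, *Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks*, Journal of Machine Learning Research, 20 (2019).

[5] S. Chen, J. Li, and Y. Li, *Learning (very) simple generative models is hard*, in Advances in Neural Information Processing Systems, vol. 35, 2022.

[6] Y. Gao, M. K. Ng, and M. Zhou, *Approximating probability distributions by using Wasserstein generative adversarial networks*, SIAM Journal on Mathematics of Data Science, 5 (2023); arXiv:2103.10060.

[7] L. Huang, L. Pang, T. Wang, and J. Lin, *Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences*, arXiv:2612.36284, 2026.

[8] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, in Proceedings of the 43rd ACM Symposium on Theory of Computing, 2011.

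[9] W. Kruijer, J. Rousseau, and A. van der Vaart, *Adaptive Bayesian density estimation with location-scale mixtures*, Electronic Journal of Statistics, 4 (2010), pp. 1225–1257.

[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[11] D. Perekrestenko, L. Eberhard, and H. Bölcskei, *High-dimensional distribution generation through deep neural networks*, Partial Differential Equations and Applications, 2 (2021), article 64.

[12] K. Wang, H. Niu, Y. Wang, and D. Li, *Deep generative models: Complexity, dimensionality, and approximation*, arXiv:2504.00820, 2025.

[13] Y. Yang, Z. Li, and Y. Wang, *On the capacity of deep generative networks for approximating distributions*, Neural Networks, 145 (2022), pp. 144–154; arXiv:2101.12353.
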